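# Stability of EVI gradient flows in metric spaces: a proof without time discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi^h,\phi$ be proper lower semicontinuous functionals on a complete metric space, and let each $\phi^h$ generate an $\mathrm{EVI}_\lambda$ gradient flow. A theorem of Muratori and Savaré characterizes the existence of the flow of $\phi$, and convergence to it, by $\Gamma$-convergence of energies and slopes. As in Hilbert spaces, convergence of the flows must be accompanied by a normalization of the energies. We give a short, self-contained proof, in which one application of Ekeland's principle in space-time replaces minimizing movements and their error estimates. No convexity of $\phi$ is needed, although the criterion involving Moreau–Yosida regularizations requires a quadratic lower bound.

## 1 Introduction

Suppose that functionals $\phi^h$ on a complete metric space $(X,\mathsf d)$ generate gradient flows $\mathsf S^h$, in the sense of the Evolution Variational Inequalities (EVI) of [1]. Which kind of convergence $\phi^h\to\phi$ forces $\phi$ to generate a flow $\mathsf S$, and $\mathsf S^h$ to converge to it?

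**Earlier work.** For convex functionals on a Hilbert space the answer is Mosco convergence [2]. In metric spaces, under compactness assumptions, one can extract convergent trajectories and pass to the limit in the EVI [5]. The theorem without compactness is due to Muratori and Savaré. It was announced for $\lambda$-convex $\phi$ in [8] and is developed in [10]. There the limit flow is obtained when $\phi$ is approximately $\lambda$-convex or has a geodesic domain (Theorem 4.6), or when curves satisfying the energy-dissipation inequality are known to exist (Theorem 4.11).

The difficulty is to show that $\mathsf S^h_tu^h$ is a Cauchy sequence. The argument outlined in [8] builds a relaxed minimizing movement for $\phi$ and turns it into approximate discrete solutions for $\phi^h$. These are compared with $\mathsf S^h$ by an error estimate that is uniform in $h$. The scheme and its error analysis form Section 5 of [9], on which [10] builds.

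**Results and method.** We prove the equivalence of the five conditions of [8] (Theorem 3.1) without a discrete scheme. The existence of the limit flow rests on two observations.

1. If $w$ almost realizes the slope of $\phi$ at $v$, then the flows $\mathsf S^h$ started near $v$ pass close to $w$. This takes one use of the EVI.
2. Minimize, in Ekeland's sense, the function $e^{\lambda t}\limsup_h\mathsf d(\mathsf S^h_tu^h,v)+\varepsilon(\phi(v)-t)$ of $(t,v)\in[0,T]\times X$. The point $v$ so obtained has finite slope, and the first observation forces $t=T$. Hence $\mathsf S^h_Tu^h$ eventually stays within $O(\varepsilon)$ of one point.

This requires none of the convexity, geodesic or energy-dissipation hypotheses mentioned above. We take for granted only Ekeland's principle and elementary facts on $\Gamma$-limits and monotone functions. All the properties of the EVI that we use are proved below.

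One item of [8] needs a correction. Convergence of the flows cannot by itself imply convergence of the energies, as $\phi^h=\phi+1$ shows. We therefore add to that item the normalization that is a standing hypothesis in [10, Theorem 4.1]. In the $\lambda$-convex setting of [8], Proposition 4.1 reduces it to two requirements, neither of which can be dropped.

**Sources of the ideas.** The second observation adapts the method of Brézis and Browder [3] for proving Nagumo-type invariance theorems [11] by a maximality principle; see also [7]. Here the set of points where tangency is known need not be closed, and the term $\varepsilon\phi$ places the Ekeland point in it. Ekeland's principle and energy penalization are also combined in comparison proofs for Hamilton–Jacobi equations, for example in [6]. The computation behind the first observation is a version, for varying functionals, of the short-time expansions in [9, Theorem 3.5].

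**Plan of the paper.** Section 2 contains the preliminary material. Section 3 states and proves the stability theorem. Section 4, which is not needed for that proof, weakens the normalization and the completeness assumption.

## 2 Preliminaries

Throughout, $(X,\mathsf d)$ is complete and $B_r(x)$ denotes an open ball. The functionals $\psi,\phi,\phi^h:X\to(-\infty,+\infty]$ are proper and lower semicontinuous (l.s.c.). We fix $\lambda\in\mathbb R$ and set
$$\Lambda:=|\lambda|,\qquad \mathsf E_\lambda(t):=\int_0^te^{\lambda r}\,dr .$$

### 2.1 Slopes, convexity and Γ-limits

The slope and the Moreau–Yosida regularization of $\psi$ are
$$|\partial\psi|(x):=\limsup_{y\to x}\frac{(\psi(x)-\psi(y))_+}{\mathsf d(x,y)},\qquad \psi_\tau(x):=\inf_{y\in X}\Big\{\psi(y)+\frac{\mathsf d^2(x,y)}{2\tau}\Big\}.$$
The slope is $+\infty$ outside $\mathrm{Dom}(\psi)$ and $0$ at isolated points of $\mathrm{Dom}(\psi)$.

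If $G:=|\partial\psi|(v)<\infty$, there are points $w_n$ and positive numbers $s_n\to0$ such that
$$\mathsf d(v,w_n)=Gs_n,\qquad \psi(w_n)\le\psi(v),\qquad \psi(w_n)=\psi(v)-G^2s_n+o(s_n).\tag{2.1}$$
For $G>0$, take a sequence realizing the slope. For $G=0$, take $w_n=v$ and $s_n=1/n$.

We call $\psi$ *$\lambda$-convex* if any $x_0,x_1\in\mathrm{Dom}(\psi)$ are joined by a geodesic along which
$$\psi(x_\vartheta)\le(1-\vartheta)\psi(x_0)+\vartheta\psi(x_1)-\tfrac\lambda2\vartheta(1-\vartheta)\mathsf d^2(x_0,x_1).$$
Such a functional is *quadratically bounded from below*, meaning that $\psi\ge-C(1+\mathsf d^2(x_0,\cdot))$ for some $C$ and $x_0$. Indeed, fix $x_0\in\mathrm{Dom}(\psi)$ and $r>0$ with $\psi\ge\psi(x_0)-1$ on $B_{2r}(x_0)$. If $R:=\mathsf d(x_0,x_1)>r$, the choice $\vartheta=r/R$ gives $\psi(x_1)\ge\psi(x_0)-R/r-\Lambda R^2/2$.

For arbitrary functions $f^h$ we write
$$\Gamma\text{-}\liminf f^h(x):=\lim_{r\downarrow0}\liminf_{h\to\infty}\inf_{B_r(x)}f^h,\qquad \Gamma\text{-}\limsup f^h(x):=\lim_{r\downarrow0}\limsup_{h\to\infty}\inf_{B_r(x)}f^h .$$
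Both are l.s.c. in $x$. They equal the minimum, over sequences $x^h\to x$, of $\liminf f^h(x^h)$ and $\limsup f^h(x^h)$ respectively [4]. Where they agree, their value is denoted by $\Gamma\text{-}\lim f^h(x)$.

### 2.2 Ekeland's variational principle

We use the following form [7]. *Let $F$ be l.s.c. and bounded from below on a complete metric space $Y$, let $F(y_0)<\infty$, and let $\eta>0$. Then some $y\in Y$ satisfies*
$$F(y)+\eta\,\mathsf d_Y(y,y_0)\le F(y_0),\qquad F(y)\le F(z)+\eta\,\mathsf d_Y(y,z)\quad\forall z\in Y.$$

**Lemma 2.1.** *Let $x\in\mathrm{Dom}(\psi)$ and $L,r>0$ satisfy $\inf_{B_r(x)}\psi>\psi(x)-Lr$. Then there is $y\in B_r(x)$ with $\psi(y)\le\psi(x)$ and $|\partial\psi|(y)\le L$.*

*Proof.* Choose $r'\in(0,r)$ with $\inf_{B_r(x)}\psi>\psi(x)-Lr'$. Apply Ekeland's principle with $y_0=x$ and $\eta=L$ on the closed ball of radius $r'$ about $x$. The resulting point satisfies $L\,\mathsf d(x,y)\le\psi(x)-\psi(y)<Lr'$. It is therefore interior to that ball, and its slope is at most $L$. ∎

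Given $x\in\mathrm{Dom}(\psi)$, lower semicontinuity allows us to apply the lemma with some $r\le1/n$ and $L=1/(nr)$. We obtain $x_n\in\mathrm{Dom}(|\partial\psi|)$ with
$$x_n\to x,\qquad\psi(x_n)\to\psi(x),\qquad|\partial\psi|(x_n)\,\mathsf d(x_n,x)\to0.\tag{2.2}$$

### 2.3 EVI and gradient flows

A *$\lambda$-gradient flow* of $\psi$ is a semigroup $(\mathsf S_t)_{t\ge0}$ of continuous maps of $\overline{\mathrm{Dom}(\psi)}$, with $\mathsf S_0=\mathrm{id}$. Its trajectories $x_t=\mathsf S_tx$ are required to be continuous on $[0,\infty)$, to lie in $\mathrm{Dom}(\psi)$ for $t>0$, and to satisfy
$$\frac12\frac{d^+}{dt}\mathsf d^2(x_t,z)+\frac\lambda2\mathsf d^2(x_t,z)\le\psi(z)-\psi(x_t)\qquad\forall t>0,\ z\in\mathrm{Dom}(\psi).\tag{EVI}$$
Here $d^+/dt$ is the upper right Dini derivative.

We integrate such inequalities by a standard fact. If $f$ is continuous on $[a,b]$ and $d^+f/dt\le k$ on $(a,b)$, with $k$ measurable and $k\le C$, then $f(b)-f(a)\le\int_a^bk$. (The function $f(t)-Ct$ is nonincreasing, so Lebesgue's theorem on monotone functions applies.)

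The following properties are known, with sharper constants [9, Theorem 3.5].

**Proposition 2.2.** *Let $\psi$ have a $\lambda$-gradient flow. Let $x,y\in\overline{\mathrm{Dom}(\psi)}$, $z\in\mathrm{Dom}(\psi)$ and $t>0$. Then $r\mapsto\psi(x_r)$ is nonincreasing, and*
$$\frac{e^{\lambda t}}2\mathsf d^2(x_t,z)-\frac12\mathsf d^2(x,z)\le\int_0^te^{\lambda r}\big(\psi(z)-\psi(x_r)\big)dr\le\mathsf E_\lambda(t)\big(\psi(z)-\psi(x_t)\big),\tag{2.3}$$
$$\mathsf d(x_t,y_t)\le e^{-\lambda t}\mathsf d(x,y),\tag{2.4}$$
$$|\partial\psi|(x)=\limsup_{s\downarrow0}\mathsf d(x_s,x)/s,\tag{2.5}$$
$$|\partial\psi|(x_t)\le e^{2\Lambda t}\,\mathsf d(x_t,x)/t.\tag{2.6}$$
*If $G:=|\partial\psi|(x)$ is finite, then also*
$$\psi(z)\ge\psi(x)-G\,\mathsf d(x,z)+\tfrac\lambda2\mathsf d^2(x,z),\tag{2.7}$$
$$|\partial\psi|(x_t)\le e^{-\lambda t}G,\qquad\mathsf d(x_t,x)\le te^{\Lambda t}G,\qquad\psi(x)-\psi(x_t)\le te^{3\Lambda t}G^2.\tag{2.8}$$

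*Proof.* *Integral form.* The l.s.c. function $\psi(x_r)$ is bounded from below on $[0,t]$. Multiplying (EVI) by $e^{\lambda r}$ and integrating gives the first inequality of (2.3).

Suppose that $\psi(x_s)<\psi(x_t)$ for some $s<t$, and let $q$ be the last time in $[s,t]$ with $\psi(x_q)\le\psi(x_s)$. On $[q,t]$, with $z=x_q$, the inequality just proved has a nonnegative left side and a negative right side. This contradiction proves monotonicity, and hence the rest of (2.3). Being l.s.c. and nonincreasing, $\psi(x_r)$ is right continuous.

*Contraction.* Let $x,y\in\mathrm{Dom}(\psi)$ and $s>0$. Apply (2.3) to the trajectory of $x$ with $z=y$, and to that of $y$ with $z=x_s$. This gives
$$a_s\le\psi(y)-\psi(x_s)\le b_s+\psi(y)-\psi(y_s),\tag{2.9}$$
where
$$a_s:=\frac{e^{\lambda s}\mathsf d^2(x_s,y)-\mathsf d^2(x,y)}{2\mathsf E_\lambda(s)},\qquad b_s:=\frac{\mathsf d^2(x_s,y)-e^{\lambda s}\mathsf d^2(x_s,y_s)}{2\mathsf E_\lambda(s)}.$$
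Since $e^{\lambda s}=1+\lambda\mathsf E_\lambda(s)$, we have
$$\frac{d^+}{ds}\Big|_{s=0}\frac{e^{2\lambda s}}2\mathsf d^2(x_s,y_s)=\limsup_{s\downarrow0}\,(a_s-b_s).\tag{2.10}$$
This is nonpositive by (2.9) and right continuity. Applying it at every positive time along two arbitrary trajectories yields (2.4).

*Slope and speed.* Let $\sigma(x)$ be the right side of (2.5) and put $\delta(t):=\mathsf d(x_t,x)$. If $L>|\partial\psi|(x)$, then (EVI) with $z=x$ gives $\frac12\frac{d^+}{dt}\delta^2\le L\delta$ for small $t>0$. So $\frac{d^+}{dt}\delta\le L$ wherever $\delta>0$, and $\delta(t)\le Lt$ for small $t$. Thus $\sigma(x)\le|\partial\psi|(x)$.

Conversely, suppose $\sigma(x)<\infty$. Divide (2.3) by $t$ and let $t\downarrow0$. We find that $\psi(x)<\infty$ and that (2.7) holds with $\sigma(x)$ in place of $G$. This proves (2.5) and (2.7).

The first bound in (2.8) follows from (2.4) and (2.5). The second follows by integrating $\frac{d^+}{dt}\delta\le|\partial\psi|(x_t)$, and the third from (2.7) with $z=x_t$.

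*Regularization.* Let $q>0$ be a point where the monotone function $m(q):=\psi(x_q)$ is differentiable. The first inequality of (2.3), started at $x_q$ with $z=x_q$, gives $\mathsf d^2(x_{q+s},x_q)\le-m'(q)s^2+o(s^2)$. By (2.5), $|\partial\psi|^2(x_q)\le-m'(q)$. Together with (2.8), this gives, for $0\le r<t$,
$$\psi(x_r)-\psi(x_t)\ge\int_r^t|\partial\psi|^2(x_q)\,dq\ge(t-r)e^{-2\Lambda t}|\partial\psi|^2(x_t).\tag{2.11}$$
Inserting this in (2.3) with $z=x_t$, we get $\mathsf d^2(x,x_t)\ge t^2e^{-3\Lambda t}|\partial\psi|^2(x_t)$, and (2.6) follows. ∎

## 3 The stability theorem

We abbreviate
$$D:=\mathrm{Dom}(|\partial\phi|),\qquad K:=\overline{\mathrm{Dom}(\phi)},\qquad K^h:=\overline{\mathrm{Dom}(\phi^h)}.$$
By (2.2), $D$ is dense in $K$.

**Theorem 3.1.** *Let $\phi^h$ ($h\in\mathbb N$) and $\phi$ be proper l.s.c. functionals on a complete metric space, and let each $\phi^h$ have a $\lambda$-gradient flow $\mathsf S^h$. The following conditions are equivalent.*

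**(F) Flows.** *The functional $\phi$ has a $\lambda$-gradient flow $\mathsf S$, we have*
$$\mathsf S^h_tu^h\to\mathsf S_tu\qquad\text{whenever }t\ge0\text{ and }K^h\ni u^h\to u\in K,\tag{3.1}$$
*and the energies are normalized by*
$$\Gamma\text{-}\lim\phi^h=\phi\quad\text{in }D.\tag{3.2}$$

**(R) Recovery sequences.** *For every $u\in D$ there are $u^h\in\mathrm{Dom}(|\partial\phi^h|)$ with*
$$u^h\to u,\qquad\phi^h(u^h)\to\phi(u),\qquad\limsup_h|\partial\phi^h|(u^h)\le|\partial\phi|(u).$$

**(G) Energies and slopes.** *$\Gamma\text{-}\lim\phi^h=\phi$ and $\Gamma\text{-}\lim|\partial\phi^h|=|\partial\phi|$ in $K$.*

**(Q) Qualified Γ-convergence.** *$\Gamma\text{-}\limsup\phi^h\le\phi$ in $D$, and for all $u\in D$ and $\varepsilon>0$ there are arbitrarily small $\tau>0$ with*
$$\liminf_h\inf_{B_\tau(u)}\phi^h\ge\inf_{B_\tau(u)}\phi-\varepsilon\tau.$$

*If $\phi$ is quadratically bounded from below, in particular if it is $\lambda$-convex, they are also equivalent to:*

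**(M) Moreau–Yosida regularizations.** *$\Gamma\text{-}\limsup\phi^h\le\phi$ in $D$, and for all $u\in D$ and $\varepsilon>0$ there are arbitrarily small $\tau>0$ with*
$$\liminf_h\phi^h_\tau(u)\ge\phi_\tau(u)-\varepsilon\tau.$$

A *recovery sequence* will always mean a sequence as in (R). We show that (R) implies each of the other conditions, and then prove the converses.

### 3.1 Existence of the limit flow

In this subsection we assume (R).

**Lemma 3.2.** *We have $\Gamma\text{-}\lim\phi^h=\phi$ in $\mathrm{Dom}(\phi)$, and $\phi$ is quadratically bounded from below.*

*Proof.* The function $\Gamma\text{-}\limsup\phi^h$ is l.s.c. and at most $\phi$ in $D$. By (2.2), it is at most $\phi$ everywhere. Writing (2.7) along a recovery sequence for $u\in D$, we get for every $x\in X$
$$\phi(x)\ge\Gamma\text{-}\liminf\phi^h(x)\ge\phi(u)-|\partial\phi|(u)\,\mathsf d(u,x)+\tfrac\lambda2\mathsf d^2(u,x).$$
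This gives the quadratic bound. For $x\in\mathrm{Dom}(\phi)$, taking $u=x_n$ from (2.2) and letting $n\to\infty$ gives $\Gamma\text{-}\liminf\phi^h(x)\ge\phi(x)$. ∎

**Lemma 3.3 (Tangency).** *Let $v^h$ be a recovery sequence for $v\in D$, and let $w_n,s_n$ be as in (2.1) for $\phi$ at $v$. Then*
$$\limsup_{h\to\infty}\mathsf d(\mathsf S^h_{s_n}v^h,w_n)=o(s_n)\qquad\text{as }n\to\infty.$$

*Proof.* Write $s=s_n$, $w=w_n$ and $G=|\partial\phi|(v)$. By Lemma 3.2 there are $w^h\to w$ with $\phi^h(w^h)\to\phi(w)$. Apply the first inequality of (2.3) with $x=v^h$ and $z=w^h$, and bound the energy along the trajectory by (2.8). Letting $h\to\infty$ gives
$$\frac{e^{\lambda s}}2\limsup_h\mathsf d^2(\mathsf S^h_sv^h,w)\le\frac12\mathsf d^2(v,w)+\mathsf E_\lambda(s)\big(\phi(w)-\phi(v)\big)+G^2\int_0^sre^{4\Lambda r}dr.$$
By (2.1), the right side is $\big(\tfrac12-1+\tfrac12\big)G^2s^2+o(s^2)=o(s^2)$. ∎

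**Proposition 3.4.** *Let $u^h$ be a recovery sequence for $u\in D$, and let $T>0$. Then $\mathsf S^h_Tu^h$ converges to a point of $\mathrm{Dom}(\phi)$.*

*Proof.* By (2.8), the curves $t\mapsto\mathsf S^h_tu^h$ are equi-Lipschitz on $[0,T]$. Hence
$$\rho(t,v):=e^{\lambda t}\limsup_h\mathsf d(\mathsf S^h_tu^h,v)$$
is finite and continuous on $[0,T]\times X$, and is $e^{\Lambda T}$-Lipschitz in $v$. With the distance $|t-t'|+\mathsf d(v,v')$, the set $Y:=\{\rho\le1\}$ is complete and bounded. By Lemma 3.2 there is $M\ge0$ such that $\phi(v)\ge\phi(u)-M$ for $(t,v)\in Y$.

Fix $0<\varepsilon<1/(M+T)$. Choose $\eta>0$ so small that
$$\eta(1+L)<\varepsilon,\qquad\text{where }L:=(e^{\Lambda T}+\eta)/\varepsilon.$$
Apply Ekeland's principle on $Y$, with parameter $\eta$ and starting point $(0,u)$, to
$$F(t,v):=\rho(t,v)+\varepsilon\big(\phi(v)-\phi(u)-t\big).$$
We obtain $(t,v)\in Y$ such that $F(t,v)\le F(0,u)=0$ and
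$$F(t,v)\le F(t',w)+\eta\big(|t'-t|+\mathsf d(v,w)\big)\qquad\forall(t',w)\in Y.\tag{3.3}$$
From $F(t,v)\le0$ we get
$$\rho(t,v)\le\varepsilon(M+T)<1,\qquad\phi(v)\le\phi(u)+T.\tag{3.4}$$
In particular, $Y$ contains a neighborhood of $(t,v)$ in $[0,T]\times X$. Taking $t'=t$ in (3.3) shows that $|\partial\phi|(v)\le L$, so $v\in D$.

We claim that $t=T$. Suppose not, and take $v^h,w_n,s_n$ as in Lemma 3.3. For large $n$ we have $(t+s_n,w_n)\in Y$. By (2.4),
$$\mathsf d(\mathsf S^h_{t+s_n}u^h,w_n)\le e^{-\lambda s_n}\mathsf d(\mathsf S^h_tu^h,v^h)+\mathsf d(\mathsf S^h_{s_n}v^h,w_n),$$
so that $\rho(t+s_n,w_n)\le\rho(t,v)+o(s_n)$. Since $\phi(w_n)\le\phi(v)$ and $\mathsf d(v,w_n)\le Ls_n$, inequality (3.3) gives
$$0\le-\varepsilon s_n+\eta(1+L)s_n+o(s_n).$$
This contradicts the choice of $\eta$.

Thus for every small $\varepsilon$ there is a point $v_\varepsilon$ satisfying (3.4) with $t=T$. The triangle inequality gives $\mathsf d(v_\varepsilon,v_{\varepsilon'})\le e^{-\lambda T}(\varepsilon+\varepsilon')(M+T)$. Hence $v_\varepsilon$ converges as $\varepsilon\downarrow0$, and its limit $\bar v$ satisfies $\rho(T,\bar v)=0$ and $\phi(\bar v)\le\phi(u)+T$. ∎

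**Proof of (R) ⇒ (F).** Lemma 3.2 gives (3.2). For $u\in D$ define $\mathsf S_tu:=\lim_h\mathsf S^h_tu^h$ along a recovery sequence. By (2.4), the limit does not depend on the sequence and $\mathsf S_t$ is $e^{-\lambda t}$-Lipschitz. By (2.8), $\mathsf S_tu$ is continuous in $t\ge0$.

Let $z\in\mathrm{Dom}(\phi)$ and choose $z^h\to z$ with $\phi^h(z^h)\to\phi(z)$. Since $\mathsf S_tu\in\mathrm{Dom}(\phi)$, Lemma 3.2 lets us pass to the limit in (2.3):
$$\frac{e^{\lambda t}}2\mathsf d^2(\mathsf S_tu,z)-\frac12\mathsf d^2(u,z)\le\mathsf E_\lambda(t)\big(\phi(z)-\phi(\mathsf S_tu)\big)\qquad\forall t>0.\tag{3.5}$$
Extend $\mathsf S_t$ by continuity to a map $K\to K$. The trajectories remain continuous, and (3.5) persists by lower semicontinuity. In particular $\mathsf S_tu\in\mathrm{Dom}(\phi)$ for $u\in K$ and $t>0$.

If $K^h\ni u^h\to u\in K$, comparison with a recovery sequence for any $v\in D$ gives
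$$\limsup_h\mathsf d(\mathsf S^h_tu^h,\mathsf S_tu)\le2e^{-\lambda t}\mathsf d(u,v).$$
Since $D$ is dense in $K$, this proves (3.1). By density again, every $u\in K$ is the limit of such a sequence, so $\mathsf S$ inherits the semigroup law. Finally, replace $u$ by $\mathsf S_ru$ in (3.5), divide by $t$ and let $t\downarrow0$. By lower semicontinuity we obtain (EVI) at time $r$. ∎

### 3.2 Further consequences of the recovery condition

**Proof of (R) ⇒ (G).** The two $\Gamma$-limsup inequalities follow from Lemma 3.2 and (R). For the $\Gamma$-liminf inequalities, let $u^h\to u\in K$. Energy and slope are infinite outside $K^h$, so we may replace the terms outside $K^h$ and assume $u^h\in K^h$. For $t>0$, we use (3.1), Lemma 3.2 and (2.8) to get
$$\liminf_h\phi^h(u^h)\ge\liminf_h\phi^h(\mathsf S^h_tu^h)\ge\phi(\mathsf S_tu),\qquad\liminf_h|\partial\phi^h|(u^h)\ge e^{-\Lambda t}\frac{\mathsf d(\mathsf S_tu,u)}t.$$
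Let $t\downarrow0$, using lower semicontinuity in the first inequality and (2.5) in the second. ∎

**Proof of (R) ⇒ (Q) and (M).** The $\Gamma$-limsup inequality is part of (R). Let $u\in D$ and $G:=|\partial\phi|(u)$. For $\Lambda\tau<1$, inequality (2.7) along a recovery sequence gives
$$\liminf_h\inf_{B_\tau(u)}\phi^h\ge\phi(u)-G\tau-\frac\Lambda2\tau^2,\qquad\liminf_h\phi^h_\tau(u)\ge\phi(u)-\frac{G^2\tau}{2(1-\Lambda\tau)}.$$
Take $w_n,s_n$ from (2.1) for $\phi$ at $u$, and put $\tau_n:=Gs_n+s_n^2$. Using $w_n$ as a competitor (with $w_n=u$ if $G=0$), we get
$$\inf_{B_{\tau_n}(u)}\phi\le\phi(u)-G\tau_n+o(\tau_n),\qquad\phi_{s_n}(u)\le\phi(u)-\tfrac12G^2s_n+o(s_n).$$
Hence, for large $n$, (Q) holds with $\tau=\tau_n$ and (M) holds with $\tau=s_n$. ∎

### 3.3 The converse implications

To obtain (R), it suffices to prove (3.2) together with
$$\Gamma\text{-}\limsup|\partial\phi^h|\le|\partial\phi|\quad\text{in }D.\tag{3.6}$$
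Indeed, given $u\in D$, choose $u^h\to u$ with $\limsup_h|\partial\phi^h|(u^h)\le|\partial\phi|(u)$. After changing finitely many terms, all these slopes are finite. Choose also $z^h\to u$ with $\phi^h(z^h)\to\phi(u)$. By (2.7), $\phi^h(u^h)\le\phi^h(z^h)+o(1)$, and (3.2) then gives $\phi^h(u^h)\to\phi(u)$.

In particular, **(G) ⇒ (R)**.

**Proof of (F) ⇒ (R).** Let $u\in D$. By (3.2) there are $u^h\in K^h$ with $u^h\to u$. Use (2.6) for $\phi^h$, then (3.1), and then (2.8) for $\phi$:
$$\big(\Gamma\text{-}\limsup|\partial\phi^h|\big)(\mathsf S_tu)\le\limsup_h|\partial\phi^h|(\mathsf S^h_tu^h)\le e^{2\Lambda t}\frac{\mathsf d(\mathsf S_tu,u)}t\le e^{3\Lambda t}|\partial\phi|(u).\tag{3.7}$$
Since the $\Gamma$-limsup is l.s.c., letting $t\downarrow0$ gives (3.6). ∎

**Proof of (Q) ⇒ (R) and (M) ⇒ (R).** Fix $u\in D$ and $L>\ell>|\partial\phi|(u)$, so that $\phi\ge\phi(u)-\ell\,\mathsf d(u,\cdot)$ near $u$. We claim that there are arbitrarily small $r>0$ with
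$$\liminf_h\inf_{B_r(u)}\phi^h>\phi(u)-Lr.\tag{3.8}$$
Under (Q), it is enough to take $\varepsilon<L-\ell$.

Under (M), the quadratic lower bound provides $C\ge0$ such that $\phi\ge\phi(u)-\ell\,\mathsf d(u,\cdot)-C\mathsf d^2(u,\cdot)$ on all of $X$. Thus, for small $\tau$,
$$\phi_\tau(u)\ge\phi(u)-\frac{\ell^2\tau}{2(1-2C\tau)}.$$
By (M), there are arbitrarily small $\tau$ with $\liminf_h\phi^h_\tau(u)>\phi(u)-L^2\tau/2$. Since $\phi^h\ge\phi^h_\tau(u)-L^2\tau/2$ on $B_{L\tau}(u)$, we obtain (3.8) with $r=L\tau$.

Letting $r\downarrow0$ in (3.8) gives $\Gamma\text{-}\liminf\phi^h(u)\ge\phi(u)$, so (3.2) holds. Now choose $z^h\to u$ with $\phi^h(z^h)\to\phi(u)$, and fix $r$ as in (3.8). For large $h$, Lemma 2.1 applies to $\phi^h$ on the ball with center $z^h$ and radius $r-\mathsf d(z^h,u)$. It yields $\inf_{B_r(u)}|\partial\phi^h|\le L$. Letting $r\downarrow0$ and then $L\downarrow|\partial\phi|(u)$ proves (3.6). ∎

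The proof of Theorem 3.1 is complete.

## 4 Two extensions

### 4.1 The normalization of the energies

Condition (3.1) does not detect additive constants. It also gives no information at points that cannot be approached from $K^h$. For example, on $X=\mathbb R$ take $\phi\equiv0$, and let $\phi^h$ be $0$ at the origin and $+\infty$ elsewhere. Then (3.1) holds and the energies $\Gamma$-converge at the origin, but (R) fails. In the setting of [8] these are the only two obstructions.

**Proposition 4.1.** *Let $\phi^h$ and $\phi$ have $\lambda$-gradient flows satisfying (3.1). Suppose that $\mathrm{Dom}(\phi)$ is geodesic, as is the case when $\phi$ is $\lambda$-convex, and that every $u\in K$ is a limit of points $u^h\in K^h$. Then there are constants $c_h$ such that $\phi^h-c_h$ and $\phi$ satisfy (R).*

*If in addition $\Gamma\text{-}\lim\phi^h=\phi$ at one point of $\mathrm{Dom}(\phi)$, then $\phi^h$ and $\phi$ satisfy all the conditions of Theorem 3.1.*

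*Proof.* The computation (3.7) remains valid, so (3.6) holds. For each $x\in D$, fix points $x^h\to x$ of finite slope with $\limsup_h|\partial\phi^h|(x^h)\le|\partial\phi|(x)$. Set
$$f^h(x):=\phi^h(x^h)-\phi(x),\qquad\Delta(x,y):=\limsup_h|f^h(x)-f^h(y)|.$$
By (2.7), using any other sequence converging to $x$ with bounded slopes changes $f^h(x)$ only by $o(1)$. Moreover $\Delta$ is a pseudodistance on $D$, and (2.7) gives
$$\Delta(x,y)\le2\max\{|\partial\phi|(x),|\partial\phi|(y)\}\,\mathsf d(x,y)+\Lambda\mathsf d^2(x,y).$$
By (2.8), trajectories starting in $D$ are therefore $\Delta$-continuous.

For $x,y\in D$, write (2.9) for $(\phi,x,y)$ and for $(\phi^h,x^h,y^h)$. By (3.1), the quantities $a_s,b_s$ for the second triple converge to those for the first. By (2.8), the number $\phi(y)-\phi(\mathsf S_sx)$ and all limit points of $\phi^h(y^h)-\phi^h(\mathsf S^h_sx^h)$ then lie in the interval
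$$\big[a_s,\ b_s+se^{3\Lambda s}|\partial\phi|^2(y)\big].$$
Since $\mathsf S^h_sx^h\to\mathsf S_sx$ with bounded slopes, it follows that $\Delta(\mathsf S_sx,y)\le b_s-a_s+O(s)$. The derivative in (2.10) is thus at most $-\Delta(x,y)$.

By (2.6), every trajectory lies in $D$ at positive times. Integrating the last bound gives
$$\overline\Delta(x,y):=\int_0^1e^{2\lambda t}\Delta(\mathsf S_tx,\mathsf S_ty)\,dt\le\tfrac12\mathsf d^2(x,y)\qquad\forall x,y\in K.$$
The function $\overline\Delta$ also satisfies the triangle inequality. For $x,y\in D$, cutting a geodesic into $n$ equal parts gives $\overline\Delta(x,y)\le\mathsf d^2(x,y)/(2n)$, so $\overline\Delta(x,y)=0$. Continuity at $t=0$ yields $\Delta(x,y)=0$. Hence $\phi^h-c_h$ satisfies (R), with $c_h:=f^h(o)$ for any fixed $o\in D$.

By Lemma 3.2, $\phi^h-c_h$ $\Gamma$-converges to $\phi$ throughout $\mathrm{Dom}(\phi)$. Suppose that $\phi^h$ does so at one point of $\mathrm{Dom}(\phi)$. Testing each of the two $\Gamma$-liminf inequalities at that point on a sequence attaining the other $\Gamma$-limit gives $c_h\to0$. Thus $\phi^h$ itself satisfies (R). ∎

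### 4.2 Complete sublevels

As in [8, 10], completeness of $X$ can be replaced in Theorem 3.1 by completeness of the sublevels of $\phi$. We check each place where it was used.

- Ekeland's principle needs only completeness of $\{F\le F(y_0)\}$. This covers (2.2) for $\phi$, and the application in Proposition 3.4.
- The points $v_\varepsilon$ lie in a fixed sublevel of $\phi$, by (3.4).
- In extending $\mathsf S_t$ to $K$ for $t>0$, the Cauchy sequence $\mathsf S_tu_n$, with $D\ni u_n\to u$, lies in a fixed sublevel by (3.5).
- Section 3.3 applies Lemma 2.1 to $\psi=\phi^h$, only to find a point of slope at most $L$. The flow of $\psi$ also provides such a point, as we now show.

Let $x\in\mathrm{Dom}(\psi)$ and suppose that $|\partial\psi|>L$ throughout $B_r(x)$. As long as $x_t$ stays in this ball, (2.11) and (2.5) give
$$\psi(x)-\psi(x_t)\ge L\int_0^t|\partial\psi|(x_q)\,dq\ge\max\{L^2t,\ L\,\mathsf d(x,x_t)\}.$$
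Whether or not the trajectory leaves the ball, we get $\inf_{B_r(x)}\psi\le\psi(x)-Lr$. This contradicts the hypothesis of Lemma 2.1.
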